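# Leave-One-Out Branching Particle Filters and the Cost of a Bayes' Factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** We introduce a branching particle filter in which each family of particles is resampled against the average weight of the *other* families. For every model with strictly positive likelihoods, every observation record, every horizon $T$ and every initial particle number $N\ge2$, its unnormalized estimate is unbiased, with variance at most the bootstrap filter's central limit variance divided by $N$. No mixing is assumed, but the population is random.

Let $\Gamma$ be $T+1$ plus the relative central limit variance of the marginal likelihood. Then $O(\Gamma^2/\epsilon^2)$ signal draws give this likelihood to relative accuracy $\epsilon$ with probability $3/4$. When $C_0T\le\Gamma\le T^{5/4}$ and $\epsilon\le1/32$, we prove that this worst-case order is optimal among all algorithms that only simulate the signal and evaluate likelihoods. Kouritzin's reduced McKean-Vlasov system, which is told the normalizing constants, needs only $O(T\Gamma/\epsilon^2)$ draws.

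Filters of bounded population, including the bootstrap and Kouritzin's resampled filter, can need order $T^2/\log^2T$ particles on models with $\Gamma=O(T)$. On these models the new filter needs $O(T)$ per step on average.

**MSC 2020 subject classifications:** Primary 60G35, 65C05; secondary 60J80, 62M20, 68Q17.

**Keywords and phrases:** Bayesian Model Selection, Branching Process, Lower Bound, McKean-Vlasov, Non-asymptotic Variance, Particle Filter.

## 1. Introduction

In nonlinear filtering, a Markov signal $X$ on a Polish space $E$, with initial law $\pi_0$ and kernel $K$, is seen only through $Y_n=h(X_{n-1})+V_n$. The noises $V_n$ are independent of each other and of $X$, and have a strictly positive, bounded density $g$. Write $P$ for the law of this model and put $\alpha_n(x)=g(Y_n-h(x))/g(Y_n)$. Holding the observations fixed and averaging over the signal's own law gives the unnormalized filter
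$$\sigma_n(f)=E\Big[f(X_n)\prod_{l=1}^n\alpha_l(X_{l-1})\Big],\qquad z_n=\sigma_n(1).\tag{1.1}$$
The filter is $\pi_n=\sigma_n/z_n$, and the Bayes' factor between two signal models after $T$ observations is the ratio of their values of $z_T$. Tracking and model selection thus lead to one question: how much simulation does it take to approximate $\sigma_T$?

The usual tools are the bootstrap filter of Gordon, Salmond and Smith [9] and the branching filters begun by Crisan and Lyons [4]. The bootstrap's central limit theorem (clt) needs almost no hypotheses [3, 6], but it does not say how large the particle number $N$ must be. The exact variance is a polynomial in $1/N$ [2], and the clt identifies only its first coefficient. Finite-$N$ bounds therefore assume more, such as mixing [2], drift conditions [18], uniform bounds on future likelihoods [1] or rapidly mixing moves [13, 15]. The result closest to a pure second-moment hypothesis is that of Golowich et al. [8]. They assume $\chi^2$ bounds and a uniform one-step coverage bound, and obtain a sampling error of order $T/\sqrt N$. This calls for order $T^3$ draws in all.

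Kouritzin [12] proposed another route. He grouped the particles of a partially resampled branching filter into families by first ancestor, and replaced their average weight with $z_n$. In this *reduced* system the families are independent, so the variance is exactly proportional to $1/N$. It cannot be run, because $z_n$ is unknown. He showed that it predicts the clt of the real filter at a fixed horizon, given enough extra particles. We ask whether the prediction survives when $T$ grows with $N$, and how closely any implementable algorithm can approach the reduced system.

Section 2 gives our algorithm, which omits a family's own weight from the average against which it is resampled. Section 3 defines the bootstrap clt variance $\gamma_T$ and the quantity $\Gamma_T=T+1+\gamma_T(1)/z_T^2$. Section 4 records that the reduced system reaches relative accuracy $\epsilon$ with $O(T\Gamma_T/\epsilon^2)$ draws.

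Our first main result is Theorem 5.1. For every model and observation record, the new filter has variance at most $\gamma_T(f)/N$, and with high probability it makes $O(N\Gamma_T)$ draws once $N$ is a large multiple of $\Gamma_T$. Hence $O(\Gamma_T^2/\epsilon^2)$ draws suffice. The hypotheses of [8] imply $\Gamma_T=O(T)$, so for positive weights this lowers the cost from $T^3$ to $T^2$ and removes the uniform coverage bound. The excess factor $\Gamma_T/T$ over the reduced system is absent, with high probability, for data generated by the model (Theorem 5.2). Section 6 replaces it by a logarithm when the clt variance is controlled at all intermediate times.

Section 7 contains lower bounds for algorithms that only simulate the signal and evaluate likelihoods. Theorem 7.1 shows that filters of bounded population can fail far beyond the particle number that the reduced system predicts. Our second main result, Theorem 7.2, shows that in the worst case no algorithm improves on $\Gamma_T^2/\epsilon^2$ when $C_0T\le\Gamma_T\le T^{5/4}$ and $\epsilon\le1/32$. Its proof is in the appendix.

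Several ingredients have precedents. Two populations that each branch at a rate set by the other's mass form the mutually catalytic model of Dawson and Perkins [5], where the types are known to be uncorrelated. A related identity for distinct ancestors underlies the variance estimator of Lee and Whiteley [14]. Separately resampled groups occur in island filters [17]. Random population sizes occur in the alive filter [7], in pruned-enriched sampling [10] and in the particle cascade [16]. Section 6 adapts the median device of [11], and Section 7 uses Le Cam's two-point method.

## 2. New Algorithm

### 2.1. Existing Resampling Rules

The bootstrap filter multiplies each weight by $\alpha_n$, selects $N$ parents independently in proportion to weight, and moves their children by $K$. The children share the total weight equally.

The *window rule* of [12] has a level $a>0$ and a parameter $r\in[1,\infty)$. A particle whose updated weight $w$ lies in $(a/r,ra)$ is left alone. Any other particle is replaced by $\lfloor w/a\rfloor$ copies of weight $a$, and by one more with probability $w/a-\lfloor w/a\rfloor$. All particles then move by $K$, and all these choices are independent. Kouritzin's filter takes $a$ to be the total weight divided by the initial number of particles. We follow the order of steps in [12, Section 2.4] and omit the smoothing variables used there.

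### 2.2. New Branching Filter - Multinomial Version

Let $\mathbb B_n^k$ denote the weighted empirical measure of family $k$ at time $n$.

**Initialize:** Choose $J\ge2$ and $m\ge1$, and set $N=Jm$. Each of $J$ families gets $\mathbb N_0^k=m$ independent samples of $\pi_0$, each with weight $1/m$.

**Repeat:** for $n=1,2,\dots$, carry out each step for all $k=1,\dots,J$.

1. Weight: Multiply the weight of a particle at $x$ by $\alpha_n(x)$. Family $k$ now has total weight $\mathbb W_n^k=\mathbb B_{n-1}^k(\alpha_n)$.
2. Level: $\displaystyle\mathbb A_n^k=\frac1{J-1}\sum_{j\ne k}\mathbb W_n^j$.
3. Family Size: $\mathbb N_n^k=\lceil m\mathbb W_n^k/\mathbb A_n^k\rceil$.
4. Resample and Evolve: Each of $\mathbb N_n^k$ new particles independently picks a parent in family $k$ in proportion to weight, moves by $K$, and receives weight $\mathbb W_n^k/\mathbb N_n^k$.
5. Estimate $\sigma_n$ by $\displaystyle\mathbb S_n^N=\frac1J\sum_{k=1}^J\mathbb B_n^k$.

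The cost up to time $T$ is the number of draws, $\mathcal D_T=\sum_{n=0}^T\sum_k\mathbb N_n^k$.

**Remark 2.1.** *For $J=2$ these are two bootstrap filters, each scaling its population by the ratio of its own likelihood estimate to the other's. For $m=1$ the families are those of [12].*

### 2.3. New Branching Filter - Window Version

Take $m=1$ and $J=N$. Add a family $0$ consisting of one particle that is weighted and moved but never resampled. For $k\ge1$, use the level
$$\mathbb A_n^k=\frac1N\sum_{0\le j\le N,\ j\ne k}\mathbb W_n^j,$$
and replace Steps 3 and 4 by the window rule at this level. The extra particle keeps the levels positive. It is counted in $\mathcal D_T$ but does not enter $\mathbb S_n^N$.

## 3. Notation, Limiting Variance, One-Step Bounds

Except in Theorem 5.2, the observation record is fixed and arbitrary. The symbols $Q^Y$, $E^Y$ and $\operatorname{Var}$ refer to the randomness of the algorithm. Test functions are bounded and measurable.

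Let $A_nf=\alpha_nKf$ and $A_{i,n}=A_i\cdots A_n$, with $A_{n+1,n}$ the identity, so that $\sigma_n=\pi_0A_{1,n}$. Given $T$ and $f$, put $f_n=A_{n+1,T}f$. Then $\sigma_n(f_n)=\sigma_T(f)$. The clt variance of the bootstrap estimate of $\sigma_T(f)$ is [6, Chapter 9]
$$\gamma_T(f)=\sum_{n=0}^Tz_n\,\sigma_n\big((f_n-\pi_nf_n)^2\big).\tag{3.1}$$
For $f\ge0$ with $\sigma_T(f)>0$, define
$$\Gamma_T(f)=\sum_{n=0}^T\frac{z_n\,\sigma_n(f_n^2)}{\sigma_T(f)^2}=T+1+\frac{\gamma_T(f)}{\sigma_T(f)^2},\qquad\Gamma_T=\Gamma_T(1).\tag{3.2}$$
The function $\beta_n=z_nA_{n+1,T}1/z_T$ is the density of the law of $X_n$ given $Y_1,\dots,Y_T$ with respect to $\pi_n$. Thus the $n$th term of $\Gamma_T$ is $\pi_n(\beta_n^2)$, which is one plus the $\chi^2$-divergence of the smoother from the filter.

Let $\mathcal F_n$ be generated by the particle system up to time $n$, with $\mathcal F_{-1}$ trivial. Set $\mathbb C_n^k=\mathbb B_{n-1}^kA_n$ for $n\ge1$. Set also $\mathbb C_0^k=\pi_0$ and $\mathbb W_0^k=\mathbb A_0^k=1$, so that $\mathbb W_n^k=\mathbb C_n^k(1)$ for all $n$. In the next two lemmas, the levels $\mathbb A_n^k$, $n\ge1$, may be *any* positive $\mathcal F_{n-1}$-measurable variables.

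**Lemma 3.1.** *Given $\mathcal F_{n-1}$, the measures $\mathbb B_n^k$ are independent with means $\mathbb C_n^k$. Under Steps 3 and 4, for every constant $c$,*
$$\operatorname{Var}(\mathbb B_n^k(\phi)\mid\mathcal F_{n-1})\le\frac{\mathbb A_n^k}{m}\,\mathbb C_n^k\big((\phi-c)^2\big),\qquad\mathbb N_n^k\le1+\frac{m\mathbb W_n^k}{\mathbb A_n^k}.\tag{3.3}$$
*Under the window rule with $m=1$,*
$$\operatorname{Var}(\mathbb B_n^k(\phi)\mid\mathcal F_{n-1})\le r\mathbb A_n^k\,\mathbb C_n^k(\phi^2),\qquad E^Y[\mathbb N_n^k\mid\mathcal F_{n-1}]\le\frac{r\mathbb W_n^k}{\mathbb A_n^k}.\tag{3.4}$$

*Proof.* The independence and the means follow from the construction.

In Step 4, $\mathbb B_n^k(\phi)$ is $\mathbb W_n^k$ times an average of $\phi$ over $\mathbb N_n^k$ independent samples of $\mathbb C_n^k/\mathbb W_n^k$. Its conditional variance is therefore at most $(\mathbb W_n^k/\mathbb N_n^k)\,\mathbb C_n^k((\phi-c)^2)$, and Step 3 gives (3.3).

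For (3.4), the case $n=0$ is immediate. For $n\ge1$, consider a particle at $x$ with updated weight $w$, and write $a$ for the level. If it is left alone, it contributes variance at most $w^2K(\phi^2)(x)\le raw\,K(\phi^2)(x)$ and has $1\le rw/a$ children. Otherwise its number of children $\xi$ satisfies $\operatorname{Var}\xi\le E\xi=w/a$. It then contributes variance
$$a^2\big\{E\xi\,[K(\phi^2)-(K\phi)^2](x)+\operatorname{Var}\xi\,(K\phi)^2(x)\big\}\le aw\,K(\phi^2)(x).$$
Summing over the family gives (3.4). □

**Lemma 3.2.** *We have $E^Y\mathbb B_n^k=E^Y\mathbb C_n^k=\sigma_n$. For $j\ne k$,*
$$E^Y[\mathbb B_n^j(\phi)\,\mathbb B_n^k(\psi)]=E^Y[\mathbb C_n^j(\phi)\,\mathbb C_n^k(\psi)]=\sigma_n(\phi)\,\sigma_n(\psi).\tag{3.5}$$

*Proof.* By linearity we may take $\phi,\psi\ge0$. Conditional independence gives the first equality in (3.5). For $n\ge1$, the middle term is $E^Y[\mathbb B_{n-1}^j(A_n\phi)\,\mathbb B_{n-1}^k(A_n\psi)]$. Iterating leads to $\pi_0(A_{1,n}\phi)\,\pi_0(A_{1,n}\psi)$. The means are found in the same way. □

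The sequence $\mathbb B_n^k(f_n)$ is a martingale, and distinct families are uncorrelated by (3.5). Hence $\mathbb S_T^N(f)$ is unbiased for any choice of levels, and
$$\operatorname{Var}\mathbb B_T^k(f)=\sum_{n=0}^TE^Y\operatorname{Var}(\mathbb B_n^k(f_n)\mid\mathcal F_{n-1}),\qquad\operatorname{Var}\mathbb S_T^N(f)=\frac1{J^2}\sum_{k=1}^J\operatorname{Var}\mathbb B_T^k(f).\tag{3.6}$$

## 4. Reduced McKean-Vlasov Particle System

A reduced system uses deterministic levels $\mathbb A_n^k=a_n$ and no extra particle, so its families are independent. The reduced system of [12] is the window rule with $a_n=z_n$.

**Proposition 4.1.** *Suppose $z_n/c\le a_n\le cz_n$ for all $n\le T$. With Steps 3 and 4,*
$$\operatorname{Var}\mathbb S_T^N(f)\le c\,\gamma_T(f)/N,\qquad E^Y\mathcal D_T\le(1+c)N(T+1).$$
*With the window rule,*
$$\operatorname{Var}\big(\mathbb S_T^N(1)/z_T\big)\le cr\,\Gamma_T/N,\qquad E^Y\mathcal D_T\le crN(T+1).$$

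*Proof.* Take expectations in (3.3), centring $f_n$ at $\pi_nf_n$, or in (3.4). Then use $E^Y\mathbb C_n^k=\sigma_n$ and (3.6). □

So if the $z_n$ are known to within a constant factor, Chebyshev's inequality gives $z_T$ to relative accuracy $\epsilon$ with $O(T\Gamma_T/\epsilon^2)$ draws.

## 5. Leave-One-Out Particle System

The variance bounds (3.3) and (3.4) are linear in the level. By (3.5), a level built from the other families can be replaced by its mean $z_n$ inside their expectations, however much it fluctuates. This fails when the level includes the family's own weight.

**Theorem 5.1.** *For every model, observation record, $T\ge1$, $J\ge2$ and $m\ge1$, the filter of Section 2.2 satisfies the following.*

**variance:** *$E^Y\mathbb S_T^N(f)=\sigma_T(f)$ and $\operatorname{Var}\mathbb S_T^N(f)\le\gamma_T(f)/N$.*

**cost:** *For every $f\ge0$ with $\sigma_T(f)>0$ and every $t>0$,*
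$$Q^Y\big(\mathcal D_T>tN\Gamma_T(f)\big)\le\frac5t+\frac{64\,\Gamma_T(f)}N.$$

**filter:** *For $0\le f\le1$, the error $e=\mathbb S_T^N(f)/\mathbb S_T^N(1)-\pi_Tf$ satisfies*
$$E^Ye^2\le4\Gamma_T/N,\qquad|E^Ye|\le2\Gamma_T/N.$$

*Proof.* **Variance:** Put $\psi_n=(f_n-\pi_nf_n)^2$. The level $\mathbb A_n^k$ is an average of the $\mathbb C_n^j(1)$ with $j\ne k$, so (3.5) gives
$$E^Y[\mathbb A_n^k\,\mathbb C_n^k(\psi_n)]=z_n\sigma_n(\psi_n).$$
By (3.3) and (3.6), $\operatorname{Var}\mathbb B_T^k(f)\le\gamma_T(f)/m$ and $\operatorname{Var}\mathbb S_T^N(f)\le\gamma_T(f)/N$.

**A good event:** To bound the cost we must control the reciprocals of the levels. The levels need not concentrate, since nothing is assumed about $\gamma_n$ for $n<T$. We use martingales attached to the final time instead.

Write $\Gamma=\Gamma_T(f)$, $M_{-1}^k=1$ and $M_n^k=\mathbb B_n^k(f_n)/\sigma_T(f)$. Then $M_{n-1}^k=\mathbb C_n^k(f_n)/\sigma_T(f)$. Let $M_n$ be the average of all the $M_n^k$, and let $\overline M_n^k$ and $\overline{\mathbb C}_n^k$ denote averages over $j\ne k$. We have
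$$(J-1)(\overline M_T^k-1)=J(M_T-1)-(M_T^k-1).$$
The variance bounds therefore give
$$E^Y\max_k(\overline M_T^k-1)^2\le\frac{2J^2\Gamma/N+2J\Gamma/m}{(J-1)^2}\le\frac{16\,\Gamma}N.\tag{5.1}$$
The process $\max_k(\overline M_n^k-1)^2$ is a submartingale. By Doob's inequality, the event
$$\Omega_0=\{\overline M_n^k\ge1/2\text{ for all }k\text{ and all }n\le T\}$$
has probability at least $1-64\Gamma/N$.

**Cost on the good event:** Since $\overline{\mathbb C}_n^k(1)=\mathbb A_n^k$, the Cauchy-Schwarz inequality gives
$$\sigma_T(f)^2\,(\overline M_{n-1}^k)^2=\overline{\mathbb C}_n^k(f_n)^2\le\mathbb A_n^k\;\overline{\mathbb C}_n^k(f_n^2).$$
When $\overline M_{n-1}^k\ge1/2$, this bounds $1/\mathbb A_n^k$ by a linear functional of the other families. We can then apply (3.5) again:
$$E^Y\Big[\frac{\mathbb W_n^k}{\mathbb A_n^k};\ \overline M_{n-1}^k\ge\tfrac12\Big]\le\frac{4E^Y[\mathbb C_n^k(1)\,\overline{\mathbb C}_n^k(f_n^2)]}{\sigma_T(f)^2}=\frac{4z_n\sigma_n(f_n^2)}{\sigma_T(f)^2}.\tag{5.2}$$
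Sum over $k$ and $n$, using (3.3), $J\le N$ and $T+1\le\Gamma$. This yields
$$E^Y[\mathcal D_T;\Omega_0]\le J(T+1)+4N\Gamma\le5N\Gamma,$$
and Markov's inequality proves the cost bound.

**Filter:** Let $\bar f=f-\pi_Tf$ and $R=\mathbb S_T^N(1)/z_T$, so that $eR=\mathbb S_T^N(\bar f)/z_T$. Since $|\bar f|\le1$, we have $\gamma_T(\bar f)\le z_T^2\Gamma_T$. Thus both $eR$ and $1-R$ have mean zero and second moment at most $\Gamma_T/N$. From $e=eR+e(1-R)$ and $|e|\le1$ we get $\|e\|_2\le2\sqrt{\Gamma_T/N}$. Finally, $|E^Ye|=|E^Y[e(1-R)]|\le2\Gamma_T/N$. □

**Remark 5.1.** *The last bound says that a particle chosen by weight at time $T$ has law within $2\Gamma_T/N$ of $\pi_T$ in total variation. The cost bound holds with high probability only, and we do not bound $E^Y\mathcal D_T$. The next result imposes a hard budget.*

**Corollary 5.1.** *Given a number $\Gamma\ge\Gamma_T$ and $\epsilon\in(0,1]$, one can compute a positive, unbiased estimate $\hat z$ of $z_T$ with*
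$$Q^Y(|\hat z/z_T-1|\le\epsilon)\ge3/4,$$
*always using at most $C\Gamma^2/\epsilon^2$ draws. The constant $C$ is absolute.*

*Proof.* Take $J=2$ and $m=\lceil400\Gamma/\epsilon^2\rceil$. If a step would take the total number of draws above $50N\Gamma$, use the levels $\mathbb A_n^k=\mathbb W_n^k$ from that step on. The population then stays at $N$, so at most $51N\Gamma$ draws are made. The estimate $\hat z=\mathbb S_T^N(1)$ is unbiased by Lemma 3.2.

By Theorem 5.1, the switch has probability at most $1/10+64/800$. The unswitched filter misses by more than $\epsilon$ with probability at most $1/800$. These sum to less than $1/4$. □

**Remark 5.2.** *Paths of small posterior probability can be ignored. Suppose that $\sum_{n=0}^T\beta_n(X_n)\le\Lambda$ with posterior probability $p\ge1-\epsilon/40$. Take the signal's history as the state, which does not change the algorithm, and let $f$ be the indicator of this event. Since $z_nf_n\le z_T\beta_n$,*
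$$\Gamma_T(f)\le p^{-2}\,\pi_T\Big(f\sum_n\beta_n(X_n)\Big)\le\Lambda/p.$$
*The remainder $\mathbb S_T^N(1-f)$ has mean at most $\epsilon z_T/40$. Theorem 5.1 and Markov's inequality then give Corollary 5.1 with $\Lambda$ in place of $\Gamma$ and a larger $C$.*

The same argument covers partial resampling.

**Proposition 5.1.** *For every model, observation record and $N\ge2$, the filter of Section 2.3 is unbiased and satisfies*
$$\operatorname{Var}\big(\mathbb S_T^N(1)/z_T\big)\le\frac{r\Gamma_T}N,\qquad Q^Y(\mathcal D_T>tN\Gamma_T)\le\frac{9r}t+\frac{64\,r\Gamma_T}N.$$

*Proof.* Take $f=1$. Lemma 3.2 applies to family $0$ as well, so $E^Y[\mathbb A_n^k\,\mathbb C_n^k(f_n^2)]=z_n\sigma_n(f_n^2)$. With (3.4) and (3.6), this gives the variance bound.

Form $\overline M^k$, $\overline{\mathbb C}^k$ and $\Omega_0$ from families $1,\dots,N$. Then (5.1) holds with $r\Gamma_T$ in place of $\Gamma$. Since $\mathbb A_n^k\ge\overline{\mathbb C}_n^k(1)/2$, the bound (5.2) holds with $8$ in place of $4$. The event in (5.2) is $\mathcal F_{n-1}$-measurable, so (3.4) gives
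$$E^Y[\mathcal D_T;\Omega_0]\le T+1+8rN\Gamma_T\le9rN\Gamma_T.$$
Markov's inequality finishes the proof. □

When the data come from the model, the population can be bounded at every step.

**Theorem 5.2.** *Let the observations have law $P$, and extend $P$ to include the filter of Section 2.2. For $0<\delta<1$,*
$$P\Big(\max_{n\le T}\sum_k\mathbb N_n^k>J+\frac{1+\delta}{1-\delta}N\Big)\le\frac4\delta\,E^P\Big[1\wedge\sqrt{\Gamma_T/N}\Big].$$

*Proof.* Given $Y_1,\dots,Y_n$ and the particles up to time $n$, the next observation has density $y\mapsto\pi_n(g(y-h))$. The conditional mean of $\mathbb W_{n+1}^k/z_{n+1}$ is therefore
$$\int\frac{\mathbb B_n^k(g(y-h))}{\sigma_n(g(y-h))}\,\pi_n(g(y-h))\,dy=\frac{\mathbb B_n^k(1)}{z_n}=\frac{\mathbb W_n^k}{z_n}.$$
Hence $\Delta_n=\max_k|\mathbb A_n^k/z_n-1|$ is a $P$-submartingale.

With $f=1$ we have $\mathbb A_T^k/z_T=\overline M_T^k\le2M_T$. This gives $E^Y\Delta_T\le3$, while (5.1) gives $E^Y\Delta_T\le4\sqrt{\Gamma_T/N}$. By Doob's inequality, $P(\max_{n\le T}\Delta_n>\delta)$ is at most the stated bound.

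Finally, $\sum_k\mathbb W_n^k=\sum_k\mathbb A_n^k$. So $\Delta_n\le\delta$ implies $\sum_k\mathbb W_n^k/\mathbb A_n^k\le J(1+\delta)/(1-\delta)$, and (3.3) completes the proof. □

## 6. Median Particle System

We return to an arbitrary observation record and now suppose that the clt variance is controlled at every time. Take $J$ odd. In Step 2, give every family the level $\mathbb A_n=\operatorname{median}(\mathbb W_n^1,\dots,\mathbb W_n^J)$.

**Theorem 6.1.** *Suppose $\gamma_t(1)/z_t^2\le v$ for all $t\le T$. Let $0<\epsilon\le1/2$ and $m\ge24v/\epsilon^2$. Then the event*
$$\Omega_1=\{|\mathbb A_t/z_t-1|\le\epsilon\text{ for all }t\le T\}$$
*satisfies $Q^Y(\Omega_1)\ge1-T2^{-J}$ and $E^Y[\mathcal D_T;\Omega_1]\le3N(T+1)$.*

*Proof.* Consider the auxiliary system whose level is its median clipped to $[z_n/2,3z_n/2]$. Driven by the same randomness, the two systems agree until the clipping first acts. So they have the same event $\Omega_1$ and coincide on it, and it suffices to treat the auxiliary system. By (3.3), its expected population is at most $J+2N\le3N$ at each step.

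Fix $1\le t\le T$. Set $\phi_n=A_{n+1,t}1/z_t$ and $\psi_n=\frac{3z_n}{2m}(\phi_n-\pi_n\phi_n)^2$. Define
$$U_n^k=(\mathbb B_n^k(\phi_n)-1)^2+\sum_{l=n+1}^t\mathbb B_n^k(A_{n+1,l}\psi_l),\qquad U_{-1}^k=\sum_{l=0}^t\sigma_l(\psi_l)\le\frac{3v}{2m}\le\frac{\epsilon^2}{16}.$$
By (3.3), each $U^k$ is a non-negative supermartingale. The $U_n^k$ are independent given $\mathcal F_{n-1}$, so their product over any set $S$ of families is also a supermartingale. Since $U_t^k=(\mathbb W_t^k/z_t-1)^2$,
$$Q^Y\big(|\mathbb W_t^k/z_t-1|>\epsilon\text{ for all }k\in S\big)\le16^{-|S|}.$$
If the median deviates by more than $\epsilon$, so do at least $(J+1)/2$ families. This has probability at most $2^J16^{-J/2}=2^{-J}$. Sum over $t$. □

**Remark 6.1.** *With $\epsilon=1/2$, the medians can serve as the levels of a second, independently driven system. Given the medians, its families are independent, and on $\Omega_1$ Proposition 4.1 applies to it with $c=2$. For a fixed failure probability this takes $O((1+v)\log(2T))$ extra particles, however large the second system is.*

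## 7. Lower Bounds

A *simulation algorithm* may draw a time-$0$ state from $\pi_0$. It may also draw a time-$(n+1)$ state from $K(x,\cdot)$, where $x$ is any time-$n$ state it has already drawn and $n<T$. It cannot inspect states, but it learns the likelihood $\alpha_{n+1}(x)$ of each time-$n$ state $x$. Its choices may be randomized and adaptive, and it has unlimited memory and computation. All the implementable filters above are of this kind. Methods that use a formula for $K$ or the geometry of $E$ are not.

Our examples are finite Markov chains with a weight function $G$, where the state includes the time. When $G>0$, such a chain is a model of Section 1. Take $g$ standard normal, $Y_n\equiv0$ and $h=\sqrt{2\log(G^*/G)}$, where $G^*$ bounds $G$ in all the models being compared. Then $\alpha_n=G/G^*$. The constant $G^*$ affects neither $\Gamma_T$ nor relative errors, so we calculate with $\alpha_n=G$.

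We say that an algorithm has *population bound* $M$ if it draws states in order of time and, given everything drawn at earlier times, its expected number of time-$n$ draws is at most $M$. Any filter with $N$ particles has bound $N$, whatever its resampling scheme or schedule. By (3.4), Kouritzin's filter has bound $r$ times its initial particle number, extra particles included.

**Theorem 7.1.** *Let $T$ be large and $j=\lceil2\log_2T\rceil$. There are two models with $\Gamma_T\le CT$ and Bayes' factor at least $2$ such that every simulation algorithm with population bound $\frac12(T/j)^2$ has output laws within $1/T$ of each other in total variation. If the bound is lowered to $\frac12(T/j)^{3/2}$, the models can be chosen with $\max_{t\le T}\Gamma_t\le CT$. The constant $C$ is absolute.*

*Proof.* **Models:** Let $q=j/T^2$, and let $L$ be $(T/j)^2$ or $(T/j)^{3/2}$ in the two cases.

- The chain starts at $o$, which has weight $1$. At each of the first $\lfloor T/2\rfloor$ steps it moves from $o$ to $c_1$ with probability $q$. Otherwise it stays at $o$.
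- For $i\le j$, the state $c_i$ has weight $L$. It leads to $c_{i+1}$ with probability $1/L$, and otherwise to an absorbing state $\dagger$ of weight $\zeta$.
- The state $c_{j+1}$ has weight $H$ and leads to an absorbing state $o'$ of weight $1$.

The two models have $H=1$ and $H=4T/j$. We calculate at $\zeta=0$. By continuity, the conclusions persist for small $\zeta>0$.

**Variance:** We have
$$\sigma_n(o)\in[\tfrac12,1],\qquad\sigma_n(c_i)\le q,\qquad\sigma_n(\dagger)\le jqL\le1,\qquad\sigma_n(o')\le2.$$
Hence $1/2\le z_n\le5$. Also $z_T=1+(H-1)(1-(1-q)^{\lfloor T/2\rfloor})$, which is $1$ in the first model and tends to $3$ in the second.

Let $\phi_n=A_{n+1,t}1$. The same count, started at time $n$, gives $\phi_n(o)\le5$. Clearly $\phi_n\le1$ at $o'$ and $\dagger$. The value $\phi_n(c_i)$ is $L$ if $1\le t-n\le j+1-i$, and is $1$ or $H$ otherwise. Thus
$$\sigma_n(\phi_n^2)\le125+(j+1)qH^2+jqL^2\,1_{\{1\le t-n\le j\}},$$
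and $(j+1)qH^2\le32$. For $t=T$ the last term can be dropped, because $c_1$ is never entered after time $T/2$. For $L=(T/j)^{3/2}$ and any $t$, its sum over $n$ is at most $j^2qL^2=T$. Both bounds on $\Gamma$ follow.

**Coupling:** Runs on the two models agree until $c_{j+1}$ is drawn. Let $F_{n,i}$ be the event that $c_i$ is drawn at time $n$. For $i\le j$, a time-$(n+1)$ draw gives $c_{i+1}$ with probability at most $1/L$, and can do so only on $F_{n,i}$. The population bound is $L/2$, so $Q^Y(F_{n+1,i+1})\le Q^Y(F_{n,i})/2$. Hence $c_{j+1}$ is ever drawn with probability at most $T2^{-j}\le1/T$. □

**Remark 7.1.** *Fix $r$ and take the first pair of models, with $N/T\to\infty$ and $N=o(T^2/\log^2T)$. The reduced system and both leave-one-out filters estimate $z_T$ consistently in both models, with order $NT$ draws. The bootstrap filter and Kouritzin's filter fail in at least one. So the reduced system need not predict Kouritzin's filter when the horizon grows.*

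Our last theorem puts no restriction on the population or on the order of the draws.

**Theorem 7.2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $C_0T\le\Gamma\le T^{5/4}$ and $0<\epsilon\le1/32$. Suppose that, for every model and observation record with $\Gamma_T\le\Gamma$, a simulation algorithm makes at most $B$ draws and returns $\hat z$ with $Q^Y(|\hat z/z_T-1|\le\epsilon)\ge3/4$. Then*
$$B\ge c_0\,\Gamma^2/\epsilon^2.$$

With Corollary 5.1, this shows that the worst-case cost of a marginal likelihood has exact order $\Gamma^2/\epsilon^2$ in this range. It exceeds the guarantee for the reduced system in Proposition 4.1 by the factor $\Gamma/T$, so no simulation algorithm can reproduce that guarantee. We have not determined the optimal order for $\Gamma>T^{5/4}$.

## 8. Appendix: Proof of Theorem 7.2

In the models below, a particle's weight occasionally jumps up for one step. At some times these jumps lead to a rare prize, which is expensive to find. At the other times they are decoys and occur $\kappa$ times more often. The values $z_n$ distinguish the two kinds of times. An algorithm that lacks these values sees too few jumps to do so, and must search the decoys as well.

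Throughout, $C$ denotes absolute constants. Since $T^{1/4}\ge C_0$, we may assume $T$ is large.

**Models:** Let $2\le\kappa\le T^{1/4}$, and set
$$s=\lfloor T/4\rfloor,\quad\delta=32\epsilon,\quad q=\frac{\delta^2}s,\quad L=\frac{\kappa s^2}{\delta^2},\quad H=1+\frac L\delta,\quad\eta=\kappa^{-3},\quad\theta=T^{-1/2}.$$
Put $\rho=1+\theta/2$, and let $\ell$ be the least integer with $b:=\eta\rho^\ell\ge1$. Then $b\le2$, $\ell\le s$ and $\kappa q\le1/2$.

A model is specified by a set $I\subset\{1,\dots,s\}$ and by $\omega\in\{0,1\}$. Let $q_i=q$ for $i\in I$ and $q_i=\kappa q$ otherwise.

The initial state carries a label that never changes. The label is *good* with probability $\eta$ and *bad* otherwise. It includes bits $a_1,\dots,a_s$. These are independent Bernoulli$(q_i)$ variables for a good label and are all zero for a bad one. All weights equal $1$, with the following exceptions.

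- At times $1,\dots,\ell$, the weight is $1+\xi/2$. Here $\xi\in\{-1,1\}$ is a fresh sign, with mean $\theta$ for a good label and mean $0$ for a bad one.
- If $a_i=1$, the weight is $1/q$ at time $s+2i-1$ and $q$ at time $s+2i$.
- If also $\omega=1$ and $i\in I$, a fresh coin with success probability $1/L$ is tossed at time $s+2i$. On success, the weight $q$ is replaced by the *prize* $qH$.

Given the label, the product of the weights at times $s+2i-1$ and $s+2i$ has mean $u_i=1+\omega1_I(i)a_i/\delta$. Therefore
$$z_T=1-\eta+b\,(1+\omega\delta/s)^{|I|}.$$
For $\omega=0$ this lies in $[1,2b]$. If $|I|\ge s/4$, changing $\omega$ from $0$ to $1$ multiplies it by at least
$$1+\frac\delta8=1+4\epsilon>\frac{1+\epsilon}{1-\epsilon}.\tag{8.1}$$

**Bound on $\Gamma_T$:** Take $f=1$ in (3.2), and note that $z_T\ge1$. Bad labels contribute at most $C$ to each of $z_n$ and $\sigma_n(f_n^2)$. Conditionally on the label being good, the signs and the $s$ pairs of steps are independent, and
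$$1\le Eu_i\le Eu_i^2\le1+q(1+1/\delta)^2\le1+4/s.$$
So any product of these moments over distinct $i$ is at most $e^4$. There are three cases.

1. For $n\le\ell$, we have $z_n\le3$ and $\sigma_n(f_n^2)\le C+C\eta\rho^{2\ell-n}\le C+C\rho^{-n}/\eta$. These terms of $\Gamma_T$ sum to at most $C\ell+C/(\eta\theta)$. This is at most $C\kappa T$, because $\kappa^2\le\sqrt T$.

2. For $n=s+2i$, write $G'$ and $G''$ for the weights at times $n-1$ and $n$ under a good label. Then $z_n\le C(1+EG')$ and $\sigma_n(f_n^2)\le C(1+E[G'(G'')^2])$. Moreover,
$$EG'\le1+\frac{q_i}q,\qquad E[G'(G'')^2]\le1+q_iq\Big(1+1_I(i)\frac{H^2}L\Big)\le2+4\kappa1_I(i).$$
For $i\in I$ the first bound is $2$ and the second is $O(\kappa)$. For $i\notin I$ the roles are reversed. In both cases $z_n\sigma_n(f_n^2)\le C\kappa$.

3. For every other $n$, both $z_n$ and $\sigma_n(f_n^2)$ are at most $C$.

Hence $\Gamma_T\le C_1\kappa T$ for all $I$ and $\omega$, with an absolute constant $C_1\ge1$. Choose $\kappa=\Gamma/(C_1T)$, which is admissible if $C_0\ge2C_1$. Then $\kappa L$ is at least a constant multiple of $\Gamma^2/\epsilon^2$. It thus suffices to derive a contradiction from
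$$B\le c\,\kappa L,\qquad c=1/50.\tag{8.2}$$

Let $I$ be a uniformly random subset, and write $\Pr$ and $E$ for the joint law of $I$ and the run. We first take $\omega=0$.

**Few good labels are examined:** Call a time-$0$ draw a *root*. A root is *opened* when the algorithm first requests one of its time-$(s+1)$ descendants. This requires at least $s$ earlier draws in its tree, so at most $B/s$ roots are opened.

Fix the $\nu$th root, and let $D_\nu$ be the number of draws in its tree. Let $p_t$ be the conditional probability that it is good, given the algorithm's random seed and the results of the first $t$ draws. This is a martingale with $p_0=\eta$.

Whether this root is good is independent of $I$ and of the other labels. Until it is opened, it affects the results only through its own signs. So before opening, $p$ changes only when a sign $\xi$ is drawn in its tree. It then becomes $p(1+\theta\xi)/(1+p\theta\xi)$, a change of at most $\theta p$.

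Let $\tau$ be the first $t$ at which $p_t\ge2\eta$, or the next request opens this root, or the algorithm halts. Then $p_\tau\le4\eta$. Orthogonality of martingale increments gives $E(p_\tau-\eta)^2\le4\eta^2\theta^2ED_\nu$, so
$$\Pr(p_\tau\ge2\eta)\le4\theta^2ED_\nu.$$
If the root is ever opened, then either $p_\tau\ge2\eta$, or $p_\tau<2\eta$ and the next request opens it. Both events are known at time $\tau$. Hence
$$\Pr(\text{root }\nu\text{ is good and opened})\le16\eta\theta^2ED_\nu+2\eta\Pr(\text{root }\nu\text{ is opened}).$$
Sum over $\nu$, using $\sum_\nu D_\nu\le B$, $\theta^2\le1/(4s)$ and (8.2). The expected number of good roots opened is at most
$$\frac{6\eta B}s\le\frac{6c}{\kappa q}.$$
With $n_0=\lfloor1/(2\kappa q)\rfloor$, Markov's inequality gives
$$\Pr(\text{more than }n_0\text{ good roots are opened})\le12c.\tag{8.3}$$

**Decoys cannot be recognized:** A root's bits have no effect before it is opened. We may therefore draw bit vectors $a^{(1)},a^{(2)},\dots$ in advance, independently given $I$, and assign $a^{(l)}$ to the $l$th good root opened.

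Stop the run just before it opens good root number $n_0+1$. Since $\omega=0$, the stopped run is a function of $\mathbf a=(a^{(1)},\dots,a^{(n_0)})$ and of randomness independent of $(I,\mathbf a)$. It is thus independent of $I$ given $\mathbf a$.

Let $R_i$ be the number of draws in the stopped run whose parent is a time-$(s+2i-1)$ state with $a_i=1$. Then $R_i=0$ unless some number $k\ge1$ of the bits $a_i^{(1)},\dots,a_i^{(n_0)}$ equal one. In that case Bayes' rule gives
$$\Pr(i\in I\mid\mathbf a)\le\frac{q^k(1-q)^{n_0-k}}{(\kappa q)^k(1-\kappa q)^{n_0-k}}\le\frac1{\kappa(1-\kappa qn_0)}\le\frac2\kappa.$$
By the conditional independence and $\sum_iR_i\le B$,
$$E\sum_{i\in I}R_i\le\frac{2B}\kappa\le2cL.\tag{8.4}$$

**Conclusion:** Run the algorithm for $\omega=1$ with the same $I$ and the same randomness, adding independent prize coins. The two outputs agree unless the event in (8.3) occurs or one of the draws counted in (8.4) wins a prize. They therefore differ with probability at most $12c+2c=14c$.

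On the other hand, both outputs are accurate with probability at least $1/2$. By (8.1), they then differ whenever $|I|\ge s/4$. Chebyshev's inequality gives $\Pr(|I|<s/4)\le4/s$, so
$$\frac12\le14c+\frac4s.$$
This is false for $c=1/50$ and $s\ge20$. Hence (8.2) fails. □

## References

[1] Andrieu, C., Lee, A. and Vihola, M. (2018). Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli* **24**, 842-872.

[2] Cérou, F., Del Moral, P. and Guyader, A. (2011). A nonasymptotic theorem for unnormalized Feynman-Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47**, 629-649.

[3] Chopin, N. (2004). Central limit theorem for sequential Monte Carlo methods and its application to Bayesian inference. *Ann. Statist.* **32**, 2385-2411.

[4] Crisan, D. and Lyons, T. (1997). Nonlinear filtering and measure-valued processes. *Probab. Theory Related Fields* **109**, 217-244.

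[5] Dawson, D. A. and Perkins, E. A. (1998). Long-time behavior and coexistence in a mutually catalytic branching model. *Ann. Probab.* **26**, 1088-1138.

[6] Del Moral, P. (2004). *Feynman-Kac Formulae*. Springer, New York.

[7] Del Moral, P., Jasra, A., Lee, A., Yau, C. and Zhang, X. (2015). The alive particle filter and its use in particle Markov chain Monte Carlo. *Stoch. Anal. Appl.* **33**, 943-974.

[8] Golowich, N., Chen, F., Rohatgi, D., Singhal, R., Domingo-Enrich, C., Foster, D. J. and Krishnamurthy, A. (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

[9] Gordon, N., Salmond, D. and Smith, A. F. M. (1993). Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* **140**, 107-113.

[10] Grassberger, P. (1997). Pruned-enriched Rosenbluth method: Simulations of θ polymers of chain length up to 1 000 000. *Phys. Rev. E* **56**, 3682-3693.

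[11] Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* **43**, 169-188.

[12] Kouritzin, M. A. Resampled branching particle filters. Preprint.

[13] Le Fay, Y., Chopin, N. and Vihola, M. (2026). On the complexity of standard and waste-free SMC samplers. arXiv:2604.03352.

[14] Lee, A. and Whiteley, N. (2018). Variance estimation in the particle filter. *Biometrika* **105**, 609-625.

[15] Marion, J., Mathews, J. and Schmidler, S. C. Finite sample complexity of sequential Monte Carlo estimators. arXiv:1803.09365.

[16] Paige, B., Wood, F., Doucet, A. and Teh, Y. W. (2014). Asynchronous anytime sequential Monte Carlo. arXiv:1407.2864.

[17] Vergé, C., Dubarry, C., Del Moral, P. and Moulines, E. (2015). On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. Comput.* **25**, 243-260.

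[18] Whiteley, N. (2013). Stability properties of some particle filters. *Ann. Appl. Probab.* **23**, 2500-2537.
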